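# Why Is the Joint Data Schedule Optimal? A Short Proof via Per-Sample Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When clean training data is limited, its timing and the batch size must be chosen together. Zhu et al. (2026) found the asymptotically optimal choice under a quality-aware functional scaling law, by classifying the possible optimizers and eliminating competing shapes. We give a short direct proof of their theorem. Expressed through the weight that a sample carries at the end of training, the Lagrangian reduces to two fixed curves, and the minimum batch size becomes a cap on that weight. One inequality then certifies the data quality, batch size and training horizon together, in both the noise-limited and signal-limited regimes. The argument recovers every constant in the theorem and identifies all exact minimizers for sufficiently large data budgets. We also prove the scaling law that converts these statements into risk bounds.

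## 1 Introduction

Language models are commonly trained on a large noisy corpus and a small curated one. Zhu et al. (2026) model the resulting design problem by adding time-varying label noise to the functional scaling law (FSL) of Li et al. (2025). Their main result, Theorem 4.3, finds two regimes. In the *noise-limited* regime, clean data can be used at any time, provided that the batch size shrinks in proportion to the noise variance. In the *signal-limited* regime, clean data comes last, and the batch size leaves its lower bound only for a short final ramp. The answer is easy to describe, which suggests a question: **can its optimality be checked directly?**

Related scheduling problems have been solved for the batch size (Wang et al., 2026), the learning rate (Li et al., 2026), and both together (Bordelon and Mori, 2026). Wen et al. (2026) study the interaction of data and learning-rate schedules. For the joint problem considered here, the only earlier proof we know is Appendix D of Zhu et al. It starts from an optimizer and its multipliers, removes fractional mixtures, and obtains two canonical forms by case analysis. The signal-limited regime then needs three more arguments: an expansion within one family of schedules, a modification that removes a low-quality ramp, and a rearrangement estimate that excludes the other canonical form.

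We use the same Lagrangian as a sufficient condition, following Everett (1963). A change of variable makes this easy. With the *per-sample weight* in place of the batch size, the function to be minimized is the same at every time, and only its domain changes. These domains are nested, which also settles the optimal horizon. The classification and the three subsequent arguments become unnecessary, as does any existence theorem for optimizers or multipliers.

Our contribution is this proof, which consists of one elementary lemma and one choice of multipliers per regime. The schedules and their asymptotics are due to Zhu et al. The proof also yields exact optimality and the full set of minimizers, and it covers the critical exponent when the learning rate is small.

## 2 Preliminaries

**Notation.** We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, $f\asymp g$ if $f\lesssim g\lesssim f$, and $f\sim g$ if $f/g\to1$. Constants may depend on the fixed model parameters, but never on the data budget, horizon or schedule. Schedules are measurable and are identified up to null sets.

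### 2.1 Regression with two quality levels

Features are Gaussian, $\phi\sim\mathcal N(0,H)$, with $H=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$. Labels are $y=\langle\phi,\theta^\star\rangle+\xi$, and the excess risk is $E(\theta)=\frac12\|\theta-\theta^\star\|_H^2$.

**Assumption 2.1 (Power laws).** For some $\beta>1$ and $s>0$, and all $j\ge1$,

$$
\lambda_j\asymp j^{-\beta},\qquad |\theta_j^\star|^2\asymp j^{-1}\lambda_j^{s-1}.
$$

The label noise $\xi$ is centered and independent of $\phi$. It has variance $\sigma_{\rm good}^2>0$ on high-quality data and $\sigma_{\rm bad}^2>\sigma_{\rm good}^2$ on low-quality data. A high-quality fraction $p(t)\in[0,1]$ therefore gives variance

$$
\sigma_{\rm eff}^2(t)=p(t)\sigma_{\rm good}^2+(1-p(t))\sigma_{\rm bad}^2 .
$$

### 2.2 One-pass SGD

Fix a learning rate $\eta>0$ and a minimum batch size $B\ge1$. As in Zhu et al., training with batch size $b(t)\ge B$ is modeled by

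$$
d\bar\theta_t=-H(\bar\theta_t-\theta^\star)\,dt+\sqrt{\eta/b(t)}\;\Sigma_t(\bar\theta_t)^{1/2}\,dW_t,\qquad \bar\theta_0=0. \tag{1}
$$

Here $\Sigma_t(\theta)$ is the covariance of the single-sample gradient $(\langle\phi,\theta\rangle-y)\phi$. Solutions are taken in the usual mean-square class, in which $\mathbb E[E(\bar\theta_t)]$ is locally bounded.

## 3 Quality-Aware Functional Scaling Law

### 3.1 From the risk to an explicit objective

Let $\gamma:=2-1/\beta$ and $K(u):=(1+u)^{-\gamma}$, and define

$$
\mathcal E[T,b,p]:=T^{-s}+\eta\int_0^T K(T-t)\frac{\sigma_{\rm eff}^2(t)}{b(t)}\,dt .
$$

**Theorem 3.1 (Quality-aware FSL).** Let Assumption 2.1 hold and let $\eta\operatorname{tr}H\le B/2$. Uniformly over $T\ge1$ and all schedules with $b\ge B$ and $0\le p\le1$,

$$
\mathbb E[E(\bar\theta_T)]\asymp\mathcal E[T,b,p].
$$

Appendix A contains the proof.

**Remark 3.2 (Relation to prior work).** This is Theorem 3.1 of Zhu et al., with their small-learning-rate hypothesis made explicit. We prove it so that the risk bounds below are self-contained. The spectral decomposition follows their proof and Li et al. (2025). A uniform bound on the risk replaces the iteration of a Volterra operator.

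### 3.2 Variational formulation

Given a data budget $D$, of which a fraction $\rho\in(0,1)$ has high quality, the problem is

$$
\boxed{
\begin{aligned}
\mathcal E^\star:=\inf_{T>0,\,b,\,p}\quad&\mathcal E[T,b,p]\\
\text{s.t.}\quad&\int_0^T pb\,dt=\rho D,\qquad\int_0^T(1-p)b\,dt=(1-\rho)D,\\
&b\ge B,\qquad 0\le p\le1 .
\end{aligned}}
\tag{2}
$$

## 4 Optimal Data Schedule

### 4.1 Main theory

Set

$$
r:=\frac{\sigma_{\rm good}^2}{\sigma_{\rm bad}^2},\qquad
\frac1\kappa:=\frac{\rho}{\sigma_{\rm good}^2}+\frac{1-\rho}{\sigma_{\rm bad}^2},\qquad
I_T:=\int_0^T\sqrt{K(u)}\,du .
$$

The following statement contains Theorem 4.3 of Zhu et al. We keep their names for the phase durations.

**Theorem 4.1 (Optimal joint schedule).** Fix all parameters except $D$. The following holds for all sufficiently large $D$, with asymptotics taken as $D\to\infty$.

**(I) Noise-limited regime ($s>1-1/\beta$).** There is a unique optimal horizon, and it satisfies

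$$
T^\star\sim\Bigl(\frac{sD}{4\beta\eta\kappa}\Bigr)^{\frac1{s+1/\beta}} .
$$

With $C=D\sigma_{\rm bad}^2/(\kappa I_{T^\star})$, the minimizers of (2) are exactly the schedules

$$
p^\star=\mathbf 1_S,\qquad
b^\star(t)=\begin{cases}C\sqrt{K(T^\star-t)},&t\notin S,\\ rC\sqrt{K(T^\star-t)},&t\in S,\end{cases}
$$

where $S\subset[0,T^\star]$ is any measurable set with

$$
\int_S\sqrt{K(T^\star-t)}\,dt=\frac{\rho\kappa}{\sigma_{\rm good}^2}I_{T^\star}.
$$

The constraint $b\ge B$ is inactive, and $\mathcal E^\star\sim(1+s\beta)(T^\star)^{-s}$.

**(II) Signal-limited regime ($s<1-1/\beta$).** The constraint $b\ge B$ is active. Problem (2) has a unique minimizer, made of three consecutive phases:

1. **Low-quality, flat:** $p^\star=0$ and $b^\star=B$, for a duration $T_1^\star=(1-\rho)D/B$.
2. **High-quality, flat:** $p^\star=1$ and $b^\star=B$, for a duration $T_3^\star=T^\star-T_1^\star-T_4^\star$.
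3. **High-quality, ramp-up:** $p^\star=1$ and $b^\star(t)=B\bigl(\frac{T^\star-t+1}{T_4^\star+1}\bigr)^{1/(2\beta)-1}$, for a duration $T_4^\star$.

Moreover, $\mathcal E^\star\sim B^sD^{-s}$ and

$$
T_4^\star\sim\Bigl(\frac{\eta\sigma_{\rm good}^2}{sB^{s+2}}\Bigr)^{1/\gamma}D^{\frac{s+1}{\gamma}},\qquad
T^\star=\frac DB-(2\beta-1)T_4^\star+o(T_4^\star).
$$

**Excess risk.** Under the hypotheses of Theorem 3.1, these schedules have $\mathbb E[E(\bar\theta_{T^\star})]\asymp D^{-s\beta/(1+s\beta)}$ in (I) and $\mathbb E[E(\bar\theta_{T^\star})]\asymp B^sD^{-s}$ in (II). No feasible schedule has risk of smaller order.

Appendix B contains the proof. Remark B.2 treats the boundary $s=1-1/\beta$.

### 4.2 Interpreting the proof

Give a sample of age $u=T-t$ the weight $w=\sqrt{K(u)}/b$. The noise integral is then the total of $\sigma^2w^2$ over all samples, which is the variance of a weighted sum. Charging a price $a_i$ per sample from source $i$ produces the cost curve $\sigma_i^2w+a_i/w$. At each age, the optimum takes the lowest point of the two curves subject to the cap $w\le\sqrt{K(u)}/B$.

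**Noise-limited regime: equal minima.** The two curves have minima of equal height, and the cap excludes neither. Either source can be used at any time. Its weight is inversely proportional to its variance, as in classical weighted least squares.

**Signal-limited regime: a single valley.** The lower envelope of the curves has one valley, which lies on the high-quality curve. Recent samples sit at its bottom, giving the ramp. For older samples the cap binds, giving $b=B$. For the oldest, the cap lies below the weight at which the curves cross, so low-quality data is cheaper.

**The horizon.** The cap tightens with age, so the minimum cost can only rise. As a result, the Lagrangian lower bound has a single minimum in $T$.

## 5 Conclusion

Both regimes of the joint scheduling theorem follow from minimizing two fixed curves under a moving cap. The resulting lower bound is attained, so existence, optimality and the description of all minimizers come from the same calculation.

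## Limitations

Exact optimality refers to problem (2). As in Zhu et al., its objective describes the risk of the continuous-time model (1) only up to constants. At the critical exponent, we treat only sufficiently small $\eta\sigma_{\rm good}^2/B$. We make no new empirical claims.

## Appendix A. Proof of Theorem 3.1

For $z=\theta-\theta^\star$, the Gaussian fourth-moment formula gives

$$
\Sigma_t(\theta)_{jj}=\lambda_j\bigl(\sigma_{\rm eff}^2(t)+\|z\|_H^2+\lambda_jz_j^2\bigr).
$$

This lies between $\lambda_j\sigma_{\rm eff}^2$ and $\lambda_j(\sigma_{\rm eff}^2+2\|z\|_H^2)$. Put

$$
F(t):=2\,\mathbb E[E(\bar\theta_t)],\qquad
F_0(t):=\sum_j\lambda_j|\theta_j^\star|^2e^{-2\lambda_jt},\qquad
K_0(t):=\sum_j\lambda_j^2e^{-2\lambda_jt}.
$$

Apply variation of constants and the Itô isometry to each coordinate of (1), and sum with weights $\lambda_j$. This yields

$$
\eta\int_0^tK_0(t-\tau)\frac{\sigma_{\rm eff}^2(\tau)}{b(\tau)}\,d\tau
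\le F(t)-F_0(t)\le
\eta\int_0^tK_0(t-\tau)\frac{\sigma_{\rm eff}^2(\tau)+2F(\tau)}{b(\tau)}\,d\tau. \tag{3}
$$

Since $\frac\eta B\int_0^\infty K_0=\frac{\eta\operatorname{tr}H}{2B}\le\frac14$, the finite number $\bar F:=\sup_{[0,T]}F$ satisfies $\bar F\le F_0(0)+\frac14(\sigma_{\rm bad}^2+2\bar F)$. Hence

$$
\bar F\le2F_0(0)+\tfrac12\sigma_{\rm bad}^2\lesssim\sigma_{\rm good}^2\le\sigma_{\rm eff}^2,
$$

and the two bounds in (3) agree up to a constant.

It remains to show that $F_0(t)\asymp(1+t)^{-s}$ and $K_0\asymp K$. By Assumption 2.1, these are the cases $\alpha=s$ and $\alpha=\gamma$ of

$$
\sum_{j\ge1}j^{-1-\alpha\beta}e^{-2\lambda_jt}\asymp J^{-\alpha\beta},\qquad J:=(1+t)^{1/\beta}.
$$

For $j\ge J$, the product $\lambda_jt$ is bounded, so these terms sum to $\asymp J^{-\alpha\beta}$. For $j<J$, use $e^{-2\lambda_jt}\lesssim(\lambda_j(1+t))^{-\alpha-1}\asymp(j/J)^{\beta(\alpha+1)}$. These terms sum to $\lesssim J^{-\beta(\alpha+1)}\sum_{j<J}j^{\beta-1}\lesssim J^{-\alpha\beta}$. ∎

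## Appendix B. Proof of Theorem 4.1

In this appendix, schedules are indexed by the age $u=T-t$. Write

$$
k(u):=\sqrt{K(u)}=(1+u)^{1/(2\beta)-1}.
$$

The function $k$ decreases, $uk(u)$ increases, and $I_T\sim2\beta Tk(T)$. Define the weight $w(u):=k(u)/b(u)$, so that $b\ge B$ means $w\le k/B$.

For prices $a_{\rm good},a_{\rm bad}>0$ and $i\in\{{\rm good},{\rm bad}\}$, set

$$
h_i(w):=\sigma_i^2w+\frac{a_i}w,\qquad
h:=\min\{h_{\rm good},h_{\rm bad}\},\qquad
m(u):=\min_{0<w\le k(u)/B}h(w).
$$

Every schedule with $b\ge B$ and $0\le p\le1$ satisfies

$$
p\,h_{\rm good}(w)+(1-p)\,h_{\rm bad}(w)\ \ge\ h(w)\ \ge\ m(u). \tag{4}
$$

Call it *tight* if both inequalities are equalities for almost every $u\in[0,T]$.

The next lemma combines Everett's sufficiency principle with a sign test for the horizon, of the kind used in free-terminal-time control (Seierstad and Sydsæter, 1987).

**Lemma B.1 (Optimality certificate).** Suppose that some feasible tight schedule has a horizon $T^\star$ that solves

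$$
\eta\,T^{s+1}k(T)\,m(T)=s. \tag{5}
$$

Then the minimizers of (2) are exactly the feasible tight schedules with horizon $T^\star$.

*Proof.* We have $k\,h_i(w)=\sigma_i^2K/b+a_ib$. For any feasible $(T,b,p)$, the two budget constraints and (4) give

$$
\begin{aligned}
\mathcal E[T,b,p]+\eta D\bigl(\rho a_{\rm good}+(1-\rho)a_{\rm bad}\bigr)
&=T^{-s}+\eta\int_0^Tk\,\bigl[p\,h_{\rm good}(w)+(1-p)h_{\rm bad}(w)\bigr]\,du\\
&\ge T^{-s}+\eta\int_0^Tk\,m\,du=:G(T),
\end{aligned}
$$

with equality exactly for tight schedules. The function $m$ is positive and continuous. It is also nondecreasing, being the minimum of a fixed function over a shrinking interval. Therefore

$$
T^{s+1}G'(T)=\eta\,T^{s+1}k(T)\,m(T)-s
$$

is strictly increasing. It vanishes at $T^\star$, so $T^\star$ is the unique minimizer of $G$ on $(0,\infty)$. The assumed schedule attains $G(T^\star)$, and the claim follows. ∎

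**Step 1: the noise-limited regime.** The function $T^{s+1}k(T)I_T$ increases continuously from $0$ to $\infty$ and is asymptotic to $2\beta T^{s+1/\beta}$. Hence

$$
2\eta\kappa\,T^{s+1}k(T)I_T=sD \tag{6}
$$

has a unique root $T^\star$, with the asymptotics stated in (I). Choose

$$
c:=\frac{\kappa I_{T^\star}}D,\qquad a_i:=\frac{c^2}{\sigma_i^2},\qquad\text{so that}\qquad
h_i(w)=2c+\frac{\sigma_i^2}{w}\Bigl(w-\frac c{\sigma_i^2}\Bigr)^2 .
$$

The minimizing weights $c/\sigma_i^2$ correspond to batch sizes $\sigma_i^2k(u)/c$. On $[0,T^\star]$ these are at least $\sigma_{\rm good}^2k(T^\star)/c\asymp D/T^\star$, which tends to infinity because $s+1/\beta>1$. For large $D$, both therefore exceed $B$. Thus $m=2c$ on $[0,T^\star]$, and (6) says that $T^\star$ solves (5).

The two minimizing weights differ. A schedule with horizon $T^\star$ is therefore tight exactly when $p=\mathbf 1_S$ for some measurable $S$ and $b=\sigma_{\rm eff}^2k/c$. This is the form in (I), with $C=\sigma_{\rm bad}^2/c$. Its two budget constraints read

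$$
\int_Sk\,du=\frac{\rho\kappa}{\sigma_{\rm good}^2}I_{T^\star},\qquad
\int_{[0,T^\star]\setminus S}k\,du=\frac{(1-\rho)\kappa}{\sigma_{\rm bad}^2}I_{T^\star}.
$$

The right sides are positive and sum to $I_{T^\star}$. So the first equation implies the second, and a suitable interval $S$ satisfies it. Lemma B.1 now identifies all minimizers. By (6), their value is

$$
\mathcal E^\star=(T^\star)^{-s}+\frac{\eta\kappa I_{T^\star}^2}{D}
=(T^\star)^{-s}\Bigl(1+\frac{sI_{T^\star}}{2T^\star k(T^\star)}\Bigr)\sim(1+s\beta)(T^\star)^{-s}.
$$

**Step 2: the signal-limited regime.** For a ramp length $L$, define

$$
g(L):=\frac{I_L}{k(L)}-L\sim(2\beta-1)L,\qquad
M:=\frac{\rho D}B-g(L),\qquad
T:=\frac DB-g(L).
$$

If $L<M$, the three-phase schedule

$$
b(u)=B\max\Bigl\{1,\frac{k(u)}{k(L)}\Bigr\},\qquad p(u)=\mathbf 1_{\{u\le M\}},\qquad 0\le u\le T, \tag{7}
$$

is feasible: it uses $B(M+g(L))=\rho D$ high-quality data and $B(T-M)=(1-\rho)D$ low-quality data. Put

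$$
L_0:=\Bigl(\frac{\eta\sigma_{\rm good}^2D^{s+1}}{sB^{s+2}}\Bigr)^{1/\gamma},\qquad
\varepsilon:=\frac1{L_0}+\frac{BL_0}D .
$$

Since $s+1<\gamma$, we have $\varepsilon\to0$. For small $\varepsilon$, uniformly over $L\in[L_0/2,2L_0]$, we have $L/M=O(\varepsilon)$ and

$$
T=\frac DB\bigl(1+O(\varepsilon)\bigr),\qquad
K(L)=L^{-\gamma}\bigl(1+O(\varepsilon)\bigr),\qquad
K(T)\le K(M)=O(\varepsilon)K(L). \tag{8}
$$

*Tightness.* Let $w_L:=k(L)/B$, $w_M:=k(M)/B$ and $\Delta:=\sigma_{\rm bad}^2-\sigma_{\rm good}^2$. Choose

$$
a_{\rm good}:=\sigma_{\rm good}^2w_L^2,\qquad a_{\rm bad}:=a_{\rm good}-\Delta w_M^2 .
$$

The first price puts the minimum of $h_{\rm good}$ at $w_L$. The second gives

$$
h_{\rm bad}(w)-h_{\rm good}(w)=\Delta\,\frac{w^2-w_M^2}{w},
$$

so $h_{\rm bad}$ is strictly lower for $w<w_M$, and $h_{\rm good}$ is strictly lower for $w>w_M$. By (8), $a_{\rm bad}>\sigma_{\rm bad}^2w_M^2>0$ for small $\varepsilon$, so $h_{\rm bad}$ is strictly decreasing on $(0,w_M]$. Hence $h$ strictly decreases up to $w_L$ and strictly increases afterwards.

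The minimum $m(u)$ is thus attained only at $w=\min\{w_L,k(u)/B\}$. This weight exceeds $w_M$ for $u<M$ and is below $w_M$ for $u>M$. Therefore (7) is tight, and it is the only tight schedule with horizon $T$.

*The horizon.* Since $T>M$,

$$
k(T)\,m(T)=k(T)\,h_{\rm bad}\Bigl(\frac{k(T)}B\Bigr)
=\frac{\sigma_{\rm good}^2K(L)-\Delta K(M)+\sigma_{\rm bad}^2K(T)}B .
$$

By (8) and the definition of $L_0$,

$$
\frac\eta s\,T^{s+1}k(T)\,m(T)=\Bigl(\frac{L_0}L\Bigr)^{\gamma}\bigl(1+O(\varepsilon)\bigr).
$$

The left side is continuous in $L$. For small $\varepsilon$, it exceeds $1$ at $L_0/2$ and is below $1$ at $2L_0$. It therefore equals $1$ at some $L=L_0(1+O(\varepsilon))$. For this $L$ and its prices, (5) holds, so Lemma B.1 shows that (7) is the unique minimizer. Setting $T^\star=T$, $T_4^\star=L$, $T_3^\star=M-L$ and $T_1^\star=T-M$ gives all the durations in (II).

*The value.* The noise integral of (7) is at most

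$$
\frac{\sigma_{\rm bad}^2}B\Bigl(k(L)I_L+\int_L^\infty K(u)\,du\Bigr)\lesssim L^{1-\gamma}\asymp LD^{-s-1}.
$$

Together with $T=D/B-O(L)$, this gives $\mathcal E^\star=B^sD^{-s}(1+O(L/D))\sim B^sD^{-s}$.

**Step 3: the excess risk.** In both regimes $T^\star\to\infty$, so Theorem 3.1 gives $\mathbb E[E(\bar\theta_{T^\star})]\asymp\mathcal E^\star$, which has the stated order. The same theorem shows that every feasible schedule with $T\ge1$ has risk $\gtrsim\mathcal E^\star$. For $T<1$, (3) bounds the risk below by the constant $F_0(1)/2$. ∎

**Remark B.2 (Critical regime).** Zhu et al. leave the optimal shape undetermined at $s=1-1/\beta$ (their Remark D.2). Step 2 identifies the minimizer whenever $\varepsilon$ is below a threshold depending only on $s,\beta,\rho,r$. At the critical exponent,

$$
\varepsilon\to\Bigl(\frac{\eta\sigma_{\rm good}^2}{sB}\Bigr)^{1/\gamma}\qquad\text{as }D\to\infty .
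$$

Thus, if $\eta\sigma_{\rm good}^2/B$ is small enough in terms of $\beta,\rho,r$, the unique minimizer for large $D$ is again the three-phase schedule (7). Its ramp length lies in $[L_0/2,2L_0]$ and is now of order $D$.
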